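\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bF}{\boldsymbol{F}}
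\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\wbar}{\overline{\w}^T}
\newcommand{\inner}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Below Quadratic: A Sharp Recovery Threshold for the Straight-Through Estimator in 1-bit Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The straight-through estimator (STE) is the standard way to train networks whose weights and activations are discrete. For a two-layer binary network with Gaussian inputs of dimension $n$, Jeong, Xin and Yin proved that $O(n^2)$ samples let the averaged STE iterates recover the true weights, and that $O(n^4)$ samples make the iterates visit them infinitely often. Their experiments suggested that the quadratic bound is tight. We show that it is not. For any fixed number $T\ge3$ of iterations from a small generic initialization, $O(n\log n)$ samples suffice. As $T$ is taken large, recovery has a sharp threshold at $8\pi\nu^2n\log n$ samples, where $\nu$ is the relative noise level. We also improve both earlier bounds over an infinite time horizon, for every initialization and every admissible step-size schedule. Ergodic recovery holds with $\widetilde O(n^{11/7})$ samples and recurrence with $O(n^3)$ samples. Without noise these bounds become $\widetilde O(n^{3/2})$ and $O(n^{5/2})$. The infinite-horizon results hold for all inputs with i.i.d.\ symmetric sub-Gaussian entries.
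\end{abstract}

\medskip
\noindent\textbf{Keywords.} quantization, straight-through estimator, sharp threshold, Gaussian conditioning

\medskip
\noindent\textbf{MSC codes.} 68T07, 68Q32, 90C26, 94A12

\section{Introduction}

A network with one-bit weights and activations is cheap to store and evaluate, but its training loss is piecewise constant and has no useful gradient. The straight-through estimator (STE) \cite{bengio,binaryconnect} keeps the discrete forward pass and substitutes surrogate derivatives in the backward pass. The resulting directions are accumulated in a real vector, whose signs serve as the weights.

Early theory treated the limit of infinitely many samples \cite{long,yin}. Jeong, Xin and Yin \cite{jxy} asked how many samples the method needs. They considered a two-layer network with planted binary weights $\w^*\in\R^n$ and Gaussian inputs. They proved that the quantized average of the iterates equals $\w^*$ when $N\gtrsim n^2$, and that the iterates return to $\w^*$ infinitely often when $N\gtrsim n^4$. To our knowledge these are the best bounds available for this problem.

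The exponent $2$ comes from comparing two scales. A coordinate with the wrong sign feels a restoring drift of order $1/\sqrt n$. The sampling error in that coordinate, maximized over all $2^n$ weight vectors, is bounded by $O(\sqrt{n/N})$. This comparison loses in two ways. The iterates spend most of their time near $\w^*$, where the error is smaller. Also, the iterates need not be the vectors that maximize the error. We use the first fact to lower the exponent for all time, and the second to find the exact threshold over a fixed number of iterations.

\subsection{Contributions}
We analyze the same model and the same algorithm as \cite{jxy}.
\begin{itemize}
\item For a fixed number of iterations from a small generic initialization, we reduce the $\ell_\infty$ error floor of the ergodic average from $\sqrt{n/N}$ to $\sqrt{\log n/N}$. The sample complexity drops from $n^2$ to $n\log n$. With label noise we prove a converse that matches in the leading constant (Theorem~\ref{thm:sharp}).
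\item Over an infinite horizon and from any initialization, we prove ergodic recovery with $\widetilde O(n^{11/7})$ samples, or $\widetilde O(n^{3/2})$ without noise (Theorem~\ref{thm:ergodic}).
\item We reduce the sample size for recurrence from $n^4$ to $n^3$, or to $n^{5/2}$ without noise (Theorem~\ref{thm:recurrence}). For Gaussian data with noise, $n^3$ is exactly the scale at which the average number of wrong signs becomes bounded. We also raise the escape probability from about $1/2$ to $1-e^{-cn}$ (Theorem~\ref{thm:escape}).
\item Theorems~\ref{thm:ergodic} and~\ref{thm:recurrence} allow symmetric sub-Gaussian inputs. They cover the normalized uniform and Bernoulli data that \cite{jxy} studied by experiment.
\end{itemize}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, $\one_S$ for the indicator vector of $S\subseteq[n]$, and $\one$ for the all-ones vector. The Euclidean norm is $\|\cdot\|$. Inequalities between vectors and the maps $a_\pm=\max\{\pm a,0\}$ act entrywise. We set $\mathrm{sign}(0)=1$ and $\ell=\log(en)$, and $\widetilde O$ hides powers of $\ell$. The orthogonal projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. For $p=1,2$, let $\|X\|_{\psi_p}=\inf\{K>0:\Ex e^{|X/K|^p}\le2\}$. Unless stated otherwise, $c,C,C_0,C_1$ are positive constants that depend only on the constant $K_z$ of Assumption~\ref{as:data}. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$.

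\section{Background and Related Work}

\paragraph{Straight-Through Estimator.}
Yin et al.\ \cite{yin} showed that suitable STEs give descent directions for the population loss. Long, Yin and Xin \cite{long} used an explicit formula for the Gaussian population STE-gradient to prove recurrence of the optimal quantized weights. We take from \cite{jxy} the finite-sample problem, the split of the update into drift and perturbation, and the idea of bounding the time each coordinate spends with the wrong sign. More recent work addresses other models: one-pass dynamics of quantized linear regression \cite{ichikawa}, generalization of the identity STE with hinge loss \cite{ying}, and the limiting training loss of wide rounded networks \cite{eamaz}.

\paragraph{1-bit Compressed Sensing.}
Few random hyperplanes separate two nearby unit vectors, so errors built from sign mismatches shrink near the signal. This principle underlies the analysis of binary iterative hard thresholding \cite{chen,friedlander,matsumoto}, and Theorem~\ref{thm:conc} is a version of it for the STE-gradient. Normal approximation was used for non-Gaussian one-bit measurements in \cite{ai}. We use it only to bound a variance, because on the hypercube the drift can be computed exactly by symmetry.

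\paragraph{Dynamical Systems and Gaussian Conditioning.}
A single latent coordinate behaves like the state of a first-order sigma-delta quantizer \cite{daubechies}. The resulting weight oscillations are described in \cite{nagel}. To handle the reuse of data across iterations we apply the conditioning technique of Bolthausen \cite{bolthausen} and Bayati and Montanari \cite{bayati}, in a form close to the decomposition of Li and Wei \cite{liwei}. General guarantees for first-order methods, such as \cite{han,reeves}, assume Lipschitz updates. Here both nonlinearities are discontinuous and the worst coordinate decides recovery, so we control the remainder by a separate argument.

\section{Problem Setup}

Let $\theta(x)=1$ for $x\ge0$ and $\theta(x)=0$ for $x<0$. An input is a matrix $\Z\in\R^{m\times n}$ with rows $\z_1^\top,\dots,\z_m^\top$. Its label is
\[
y_{\Z}=\bv^\top\theta(\Z\w^*)+\xi,\qquad \w^*\in\mathbb Q_1:=\{\pm1/\sqrt n\}^n,
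\]
where the second layer $\bv\ne\mathbf 0$ is known. We observe $N$ independent samples $(\Z^{(i)},y_{\Z^{(i)}})$.

\begin{assumption}[Input Data]\label{as:data}
The entries of $\Z$ are i.i.d.\ and symmetric, with variance one and $\psi_2$-norm at most $K_z$.
\end{assumption}

\begin{assumption}[Label Noise]\label{as:noise}
The noise $\xi$ is centered and independent of $\Z$, and $\|\xi\|_{\psi_2}\le K_\xi$.
\end{assumption}

Our bounds use the parameters
\[
\kappa=1+\frac{(\sum_kv_k)^2}{\|\bv\|^2},\qquad
\sigma=\frac{K_\xi}{\|\bv\|},\qquad
\nu=\frac{(\Ex\xi^2)^{1/2}}{\|\bv\|}\le\sigma,\qquad
\mu=\Ex|\z_1^\top\w^*|.
\]
The variable $\z_1^\top\w^*$ has variance one and a bounded fourth moment, so H\"older's inequality gives $c\le\mu\le1$. For Gaussian data, $\mu=\sqrt{2/\pi}$.

\subsection{STE-Gradient Method}
The empirical loss is $L(\w)=\frac1{2N}\sum_i(\bv^\top\theta(\Z^{(i)}\w)-y_{\Z^{(i)}})^2$. Substituting the derivative of ReLU for $\theta'$ in the chain rule gives the STE-gradient
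\[
\tilde\nabla L(\w)=\frac1N\sum_{i=1}^N\big(\bv^\top\theta(\Z^{(i)}\w)-y_{\Z^{(i)}}\big)\sum_{k=1}^mv_k\,\theta(\z_k^{(i)\top}\w)\,\z_k^{(i)} .
\]
With $\Q(\x)=\mathrm{sign}(\x)/\sqrt n$ and $\w^0=\Q(\x^0)$, the method and its ergodic average are
\begin{equation}\label{eq:ste}
\x^t=\x^{t-1}-\eta_t\tilde\nabla L(\w^{t-1}),\qquad \w^t=\Q(\x^t),\qquad \wbar=\frac1T\sum_{t=1}^T\w^t .
\end{equation}
We allow the same schedules as \cite{jxy}.

\begin{assumption}[Step Size]\label{as:step}
The $\eta_t$ are positive and nonincreasing, $\sum_t\eta_t=\infty$, and $\eta_{t+1}/\eta_t\to1$.
\end{assumption}

The size of the initialization enters through $R=1+2\sqrt n\|\x^0\|_\infty/(\mu\eta_1\|\bv\|^2)$, which equals $1$ when $\x^0=\mathbf 0$. The results with sharp constants need one more assumption.

\begin{assumption}[Gaussian Regime]\label{as:gauss}
The entries of $\Z$ are standard normal, $n\to\infty$ and $N/n\to\infty$. The number $\nu$ is fixed, and $\kappa$ and $\sigma$ stay bounded.
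\end{assumption}

The last sentence holds, for example, when $\bv$ and the law of $\xi$ do not depend on $n$.

\section{Main Results}
Assumptions~\ref{as:data}--\ref{as:step} are in force throughout.

\subsection{Ergodic Convergence}

\begin{theorem}[Sharp Threshold]\label{thm:sharp}
Suppose that Assumption~\ref{as:gauss} holds, that $\eta_t\equiv\eta$, and that $\x^0$ is deterministic with
\begin{equation}\label{eq:init}
\|\x^0\|_\infty\le\eta\|\bv\|^2/\sqrt N,\qquad|\inner{\w^0,\w^*}|\le1/2 .
\end{equation}
\begin{enumerate}
\item[(a)] For every fixed $T\ge1$, w.h.p.
\[
\|\wbar-\w^*\|_\infty\le\Big(\sqrt{8\pi}\,\nu+\frac{14\sqrt{1+\nu^2}}{T^{1/4}}\Big)\sqrt{\frac{\log n}N}+\frac5{2\sqrt n\,T}.
\]
In particular, if $T\ge3$ and $N\ge C(1+\nu^2)n\log n$ for a universal constant $C$, then $\Q(\wbar)=\w^*$ w.h.p.
\item[(b)] For every $\epsilon>0$ there is $T_0=T_0(\epsilon,\nu)$ such that, for every fixed $T\ge T_0$,
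\[
\Pr\big(\Q(\wbar)=\w^*\big)\longrightarrow
\begin{cases}
1&\text{if }N\ge(8\pi\nu^2+\epsilon)\,n\log n,\\
0&\text{if }N\le(8\pi\nu^2-\epsilon)\,n\log n.
\end{cases}
\]
\end{enumerate}
\end{theorem}

By Hoeffding's inequality, $\x^0=\mathbf 0$ satisfies \eqref{eq:init} for all but a fraction $2e^{-n/8}$ of the vectors $\w^*$. For every $\w^*$, a small initialization with independent uniform signs satisfies it with probability at least $1-2e^{-n/8}$. The converse in (b) concerns the method \eqref{eq:ste}, not arbitrary estimators.

In Theorem~\ref{thm:sharp} the horizon is fixed before $n$ grows. The next result is non-asymptotic and restricts neither the horizon nor the initialization.

\begin{theorem}[Infinite Horizon]\label{thm:ergodic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $N\ge n$. With probability at least $1-Ce^{-n}$, for every $\x^0$, every constant step size and every $T\ge1$,
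\[
\|\wbar-\w^*\|\le C(1+\sigma)\sqrt{\kappa n/N}+2R/T .
\]
\item[(b)] Suppose that
\begin{equation}\label{eq:N}
N\ge C_1\kappa(1+\sigma)^2n^{11/7}\ell^{4/7},\qquad\text{or that}\qquad\sigma=0\ \text{ and }\ N\ge C_1\kappa\,n^{3/2}\ell^2 .
\end{equation}
With probability at least $1-Cn^{-10}$, for every $\x^0$ and every schedule,
\[
\limsup_{T\to\infty}\|\wbar-\w^*\|_\infty\le C\sqrt\ell\,\bigg[\sigma\sqrt{\frac\kappa N}+\Big(\frac{\kappa(1+\sigma)^2n}N\Big)^{7/8}\bigg],
\]
and $\Q(\wbar)=\w^*$ for all sufficiently large $T$. For a constant step size, every $T>8R\sqrt n$ is large enough.
\end{enumerate}
\end{theorem}

Part (a) gives the error floor $\sqrt{n/N}$ of \cite[Theorem~1]{jxy} in the stronger Euclidean norm and at linear sample size. The dependence on $\bv$ also improves. The sample sizes in \cite{jxy} carry the factor $(\|\bv\|_1^2+K_\xi\|\bv\|_1)^2/\|\bv\|^4$, which is always at least $\kappa(1+\sigma)^2/2$. For a balanced $\bv\in\{\pm1\}^m$ that factor is at least $m^2$, whereas $\kappa=1$. In exchange for the smaller sample size, part (b) has a polynomially small failure probability and a longer transient than in \cite{jxy}.

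\subsection{Non-Ergodic Convergence}
Let $S_t=\{j:w_j^t\ne w_j^*\}$ be the set of wrong signs at time $t$.

\begin{theorem}[Recurrence]\label{thm:recurrence}
Let $N\ge C_1\kappa(n^{5/2}+\sigma^2n^3)$. With probability at least $1-Ce^{-n}$, the following holds for every $\x^0$ and every schedule. The iterates visit $\w^*$ infinitely often, and if $\sigma=0$ then $\w^t=\w^*$ for all large $t$. For a constant step size and every $T\ge1$,
\[
\frac1T\sum_{t=1}^T|S_t|\le C\sigma\sqrt{\frac{\kappa n^3}N}+\frac{4nR}{3T}.
\]
\end{theorem}

\begin{theorem}[Escape and Size of the Oscillation]\label{thm:escape}
Suppose that Assumption~\ref{as:gauss} holds with $\nu>0$.
\begin{enumerate}
\item[(a)] There is $c>0$, depending on $\nu$ and the bounds on $\kappa$ and $\sigma$, such that the following holds for large $n$ with probability at least $1-e^{-cn}$. For every $\x^0$ and every schedule, $\w^t\ne\w^*$ infinitely often.
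\item[(b)] If \eqref{eq:N} holds and the step size is constant, then w.h.p.\ the lower and upper limits of $\frac1T\sum_{t=1}^T|S_t|$ as $T\to\infty$ are both $(1+o(1))\,\nu\sqrt{n^3/(2N)}$.
\end{enumerate}
\end{theorem}

By part (b), a proof of recurrence that makes the average number of wrong signs smaller than one needs order $n^3$ samples. Rare visits to $\w^*$ at smaller sample sizes are not excluded.

\section{Proof Ideas and Main Arguments}
This section proves the four theorems from a few probabilistic estimates, which are established in the appendices.

Dividing $\bv$ and $\xi$ by $\|\bv\|$ and multiplying the step sizes by $\|\bv\|^2$ leaves the iterates unchanged, so we take $\|\bv\|=1$. Changing the signs of columns of $\Z$ preserves its law, so we take $\w^*=\one/\sqrt n$. This may change how $\Q$ breaks the tie at zero in some coordinates, and no argument below depends on that rule. For $S\subseteq[n]$ put $\w_S=(\one-2\one_S)/\sqrt n$ and
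\[
\bF(S)=-\frac{2\sqrt n}\mu\tilde\nabla L(\w_S),\qquad\bh^t=\frac{2\sqrt n}\mu\x^t .
\]
Then \eqref{eq:ste} becomes
\begin{equation}\label{eq:dyn}
\bh^{t+1}=\bh^t+\eta_{t+1}\bF(S_t),\qquad h_j^t\le0\ \text{ for }j\in S_t,\qquad h_j^t\ge0\ \text{ for }j\notin S_t .
\end{equation}
The occupation frequencies $\bp^T=\frac1T\sum_{t=1}^T\one_{S_t}$ satisfy
\begin{equation}\label{eq:p}
\w^*-\wbar=2\bp^T/\sqrt n .
\end{equation}
Thus $\|\bp^T\|_\infty<1/2$ is sufficient for exact recovery, and $\|\bp^T\|_\infty\le1/2$ is necessary.

\subsection{Localized Concentration Bound for the STE-Gradient}
We split the sampling error into its value at $\w^*$ and a fluctuation that vanishes there:
\[
\e(S)=\bF(S)-\Ex\bF(S),\qquad\bG=\e(\emptyset)=\bF(\emptyset),\qquad\bE(S)=\e(S)-\bG .
\]
Expectations are always taken with the set $S$ held fixed.

\begin{lemma}[Drift]\label{lem:drift}
For every $S$ we have $\Ex\bF(S)\ge\one_S$, with equality for Gaussian data.
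\end{lemma}

\begin{theorem}\label{thm:conc}
Let $\gamma=C_0\sigma\sqrt{\kappa n/N}$ and $\varepsilon=C_0(1+\sigma)\sqrt{\kappa n/N}$, with $C_0$ sufficiently large. The following bounds hold simultaneously for all $S\subseteq[n]$.
\begin{enumerate}
\item[(a)] If $N\ge n$, then with probability at least $1-Ce^{-n}$, $\ \|\bG\|\le\gamma\sqrt n$ and $\|\bE(S)\|\le\varepsilon\sqrt n$.
\item[(b)] If $N\ge n^{3/2}\ell^2$, then with probability at least $1-Ce^{-n}$, $\ \|\bE(S)\|_1\le\varepsilon n(|S|/n)^{1/4}$.
\item[(c)] If $N\ge n^{3/2}\ell^2$, then with probability at least $1-Cn^{-10}$,
\[
\|\bG\|_\infty\le\gamma\sqrt\ell\qquad\text{and}\qquad\|\bE(S)\|_\infty\le\varepsilon\sqrt{n\ell}\,(|S|/n)^{3/4}.
\]
\end{enumerate}
\end{theorem}

Both statements are proved in Appendix~\ref{app:conc}.

\subsection{Finite-Sample Convergence Analysis}
When $N\ll n^2$, these bounds allow the perturbation to exceed the drift. A wrong sign therefore need not be corrected in one step, as it is in \cite{jxy}. We replace the cycle counting of that paper by a potential. Define
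\[
\bphi^t=(\one-\bh^t/\eta_{t+1})_+,\qquad\omega_t=\eta_{t+2}/\eta_{t+1}\in(0,1].
\]
By \eqref{eq:dyn}, $\phi_j^t\ge1$ for $j\in S_t$ and $\phi_j^t\le1$ for $j\notin S_t$. Also $\|\bphi^0\|_\infty\le R$.

\begin{lemma}[Potential Inequality]\label{lem:pot}
For every $t\ge0$,
\begin{equation}\label{eq:pot}
\omega_t\bphi^{t+1}\le\bphi^t-\one_{S_t}+\e(S_t)_- .
\end{equation}
For a constant step size it follows that
\begin{equation}\label{eq:occ}
\sum_{t=0}^T\one_{S_t}\le\bphi^0+\sum_{t=0}^{T-1}\e(S_t)_- .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dyn}, Lemma~\ref{lem:drift} and $\omega_t\le1$,
\[
\omega_t\bphi^{t+1}=\big(\omega_t\one-\bh^t/\eta_{t+1}-\bF(S_t)\big)_+\le\big(\one-\bh^t/\eta_{t+1}-\one_{S_t}\big)_++\e(S_t)_- .
\]
The first term on the right equals $\bphi^t-\one_{S_t}$, because $h_j^t\le0$ on $S_t$. For \eqref{eq:occ}, sum over $t<T$ and use $\one_{S_T}\le\bphi^T$.
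\end{proof}

\subsubsection{Ergodic Convergence Analysis}
A coordinate can be perturbed strongly only when many signs are wrong, and at such times the total potential falls quickly. The next lemma charges the first effect to the second.

\begin{lemma}[Coupled Occupation Times]\label{lem:coupled}
Suppose that $\alpha\ge0$ and $0\le\rho<1$ satisfy
\begin{equation}\label{eq:coupled}
\|\e(S)\|_\infty+\alpha\big(\|\e(S)\|_1-|S|\big)\le\rho\qquad\text{for all }S\subseteq[n].
\end{equation}
Then the sequence $\bphi^t$ is bounded and $\limsup_T\|\bp^T\|_\infty\le\rho$. For a constant step size, $\|\bp^T\|_\infty\le\rho+(1+\alpha n)R/T$.
\end{lemma}

\begin{proof}
Put $\Lambda_j^t=\phi_j^t+\alpha\|\bphi^t\|_1$ and $\chi_j^t=(\one_{S_t})_j$. By \eqref{eq:pot} and \eqref{eq:coupled},
\begin{equation}\label{eq:Lambda}
\omega_t\Lambda_j^{t+1}\le\Lambda_j^t-\chi_j^t+\rho .
\end{equation}
For a constant step size, sum over $t<T$ and use $\chi_j^T\le\Lambda_j^T$ and $\Lambda_j^0\le(1+\alpha n)R$.

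For a general schedule, let $\Lambda^t=\max_j\Lambda_j^t$ and $M=2(1+\alpha n)$. If $\Lambda^t\ge M$, then $\|\bphi^t\|_\infty\ge2$. Since $\phi_j^t\le1$ off $S_t$, this implies $\max_j(\phi_j^t-\chi_j^t)=\|\bphi^t\|_\infty-1$. Hence
\begin{equation}\label{eq:descent}
\eta_{t+2}\Lambda^{t+1}\le\eta_{t+1}\Lambda^t-(1-\rho)\eta_{t+1}\qquad\text{whenever }\Lambda^t\ge M .
\end{equation}
The steps are not summable, so $\Lambda^t<M$ for infinitely many $t$. Choose such a time $t_0$ so late that $\omega_t(M+1)\ge M+\rho$ for all $t\ge t_0$.

Suppose that $t\ge t_0$ and $\Lambda^t\le M+1$. Then $\omega_t\Lambda^{t+1}\le M+\rho$, by \eqref{eq:Lambda} if $\Lambda^t<M$ and by \eqref{eq:descent} otherwise. By induction, $\Lambda^t\le M+1$ for all $t\ge t_0$. For these $t$, \eqref{eq:Lambda} gives
\[
\chi_j^t\le\Lambda_j^t-\Lambda_j^{t+1}+\rho+(1-\omega_t)(M+1).
\]
Average over $t$ and use $\omega_t\to1$.
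\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
(a) By \eqref{eq:occ} and Theorem~\ref{thm:conc}(a), $\|\bp^T\|\le\sqrt n\,(R/T+\gamma+\varepsilon)$. Now apply \eqref{eq:p}.

(b) For large $C_1$, either condition in \eqref{eq:N} implies $N\ge n^{3/2}\ell^2$ and $\varepsilon\le1$. We work on the event where all parts of Theorem~\ref{thm:conc} hold. Let $s=|S|/n$ and $\beta=\gamma+\varepsilon^{4/3}\le2\varepsilon$. Young's inequality gives
\[
\varepsilon s^{1/4}\le\tfrac34\varepsilon^{4/3}+\tfrac14s,\qquad s^{3/4}\le\tfrac14\beta^{3/4}+\tfrac34\beta^{-1/4}s .
\]
Therefore
\[
\|\e(S)\|_1-|S|\le n\big(\beta-\tfrac34s\big),\qquad
\|\e(S)\|_\infty\le\gamma\sqrt\ell+\varepsilon\sqrt{n\ell}\,\big(\tfrac14\beta^{3/4}+\tfrac34\beta^{-1/4}s\big).
\]
Define $\alpha$ by $\alpha n=\varepsilon\sqrt{n\ell}\,\beta^{-1/4}$. The terms in $s$ then cancel, and \eqref{eq:coupled} holds with
\[
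\rho=\gamma\sqrt\ell+\tfrac54\sqrt{n\ell}\,\varepsilon\beta^{3/4}\le\gamma\sqrt\ell+3\sqrt{n\ell}\,\varepsilon^{7/4}.
\]
The first condition in \eqref{eq:N} says that $\varepsilon^2\le(C_0^2/C_1)(n\ell)^{-4/7}$. Under the second, $\rho=\frac54\sqrt{n\ell}\,\varepsilon^2$ and $\varepsilon^2\le(C_0^2/C_1)n^{-1/2}\ell^{-2}$. In both cases, for large $C_1$, we get $\rho\le1/4$ and $\alpha n\le\varepsilon^{2/3}\sqrt{n\ell}\le\sqrt n$. All claims now follow from Lemma~\ref{lem:coupled} and \eqref{eq:p}.
\end{proof}

\subsubsection{Sharp Threshold Analysis}\label{sec:sharp}
Here Assumption~\ref{as:gauss} holds, and constants may depend on $T$, $\nu$ and the bounds on $\kappa$ and $\sigma$. Let $\delta=\sqrt{n/N}$, so that $\delta\to0$ and $\gamma\le\varepsilon=O(\delta)$.

Stack the inputs into a standard Gaussian matrix $\A\in\R^{Nm\times n}$. For one sample, define $\f(S)\in\R^m$ by
\[
f_k(S)=-\sqrt{2\pi}\,v_k\,\theta(\z_k^\top\w_S)\big(\bv^\top\theta(\Z\w_S)-y_{\Z}\big).
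\]
Let $\br(S)\in\R^{Nm}$ be the concatenation of these vectors over the $N$ samples, divided by $\sqrt N$. It is a function of $\A\w_S$, $\A\w^*$ and the noise, and
\begin{equation}\label{eq:Ar}
\one_S+\e(S)=\bF(S)=\delta\A^\top\br(S).
\end{equation}
Put $\Gamma(S,S')=\Ex\inner{\f(S),\f(S')}$. For a sequence of sets $S_0,S_1,\dots$, let $V_{-1}=\mathrm{span}(\one)$ and
\[
V_t=\mathrm{span}(\one,\one_{S_0},\dots,\one_{S_t})=\mathrm{span}(\w^*,\w_{S_0},\dots,\w_{S_t}).
\]
The next three lemmas are proved in Appendix~\ref{app:gauss}.

\begin{lemma}[Gram Matrix]\label{lem:gram}
\leavevmode
\begin{enumerate}
\item[(a)] With probability at least $1-2e^{-n}$, $\inner{\br(S),\br(S')}=\Gamma(S,S')+O(\delta)$ uniformly in $S,S'$.
\item[(b)] $\Gamma(\emptyset,\emptyset)=\pi\nu^2$ and $\Ex\|\f(S)-\f(\emptyset)\|^2\le2\pi(1+\nu^2)\sqrt{|S|/n}$.
\item[(c)] For any sets $S_0,\dots,S_t$, with $d_s=\mathrm{dist}(\w_{S_s},V_{s-1})$,
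\[
\det\big(\Gamma(S_s,S_{s'})\big)_{0\le s,s'\le t}\ge\prod_{s=0}^t\frac{d_s^2}{4\pi}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Gradient at the Optimum]\label{lem:G}
W.h.p.,
\[
\|\bG_-\|_\infty=\big(\sqrt{2\pi}\,\nu+o(1)\big)\delta\sqrt{\log n},\qquad\|\bG_-\|_1=\big(\nu/\sqrt2+o(1)\big)\delta n .
\]
If $\nu>0$, then $\Pr(\bG\ge\mathbf 0)\le e^{-cn}$ for large $n$.
\end{lemma}

Now let $S_0,\dots,S_T$ be the sets produced by the algorithm under the hypotheses of Theorem~\ref{thm:sharp}. Dividing $\x^t$ by $\eta$, we may take $\eta=1$. Then \eqref{eq:init} gives $\|\bh^0\|_\infty\le3\delta$ and $n/4\le|S_0|\le3n/4$. Write $\br_t=\br(S_t)$ and $\e_t=\e(S_t)$ for $t\le T$. We append one extra index by setting $\br_{T+1}=\br(\emptyset)$, $\e_{T+1}=\bG$ and $V_{T+1}=V_T$.

Apply Gram--Schmidt to $\br_0,\dots,\br_{T+1}$ to obtain orthonormal vectors $\bq_0,\dots,\bq_{T+1}$. If a step is degenerate, choose a new orthogonal unit vector by a fixed measurable rule. Put $\lambda_{ts}=\inner{\br_t,\bq_s}$, so that $\lambda_{tt}\ge0$ and $\lambda_{ts}=0$ for $s>t$.

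\begin{lemma}[Gaussian Conditioning]\label{lem:cond}
On an enlarged probability space there are independent standard Gaussian vectors $\bzeta_0,\dots,\bzeta_{T+1}\in\R^n$ such that
\begin{equation}\label{eq:rep}
\e_t=\delta\Big(\sum_{s\le t}\lambda_{ts}\bzeta_s+\bb_t\Big)\quad\text{with }\bb_t\in V_t,\qquad0\le t\le T+1 .
\end{equation}
\end{lemma}

The remainder $\bb_t$ is only known to have Euclidean norm $O(\sqrt n)$. If it were concentrated on one coordinate, we would again need $N\gtrsim n^2$. The main step is to show that no vector in $V_t$ is concentrated in this way.

\begin{lemma}[Delocalization]\label{lem:deloc}
There is a constant $B$ such that $\max_{t\le T+1}\|\bb_t\|_\infty\le B$ w.h.p.
\end{lemma}

\begin{proof}
W.h.p.\ $\|\bzeta_s\|\le2\sqrt n$ for all $s$. By Lemma~\ref{lem:gram}(a,b), Theorem~\ref{thm:conc}(a) and \eqref{eq:rep}, there is thus a constant $M$ such that w.h.p.\ $\|\br_t\|\le M$ and $\|\bb_t\|\le M\sqrt n$ for all $t\le T+1$. In particular $|\lambda_{ts}|\le M$.

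For $t\le T$, let $I_*^t$ be the set of coordinates that lie in none of $S_0,\dots,S_t$. For $s\le t$, let $I_s^t$ be the set of those that lie in $S_s$ and in no other of these sets. We prove by induction:
\begin{quote}
$(\mathrm P_t)$\quad There is a constant $c_t>0$ such that w.h.p.\ each of $I_*^t,I_0^t,\dots,I_t^t$ has at least $c_tn$ elements.
\end{quote}
The statement $(\mathrm P_0)$ holds with $c_0=1/4$. Assume $(\mathrm P_0),\dots,(\mathrm P_t)$, and work on the intersection of the corresponding events with those above.

\textbf{Step 1: Vectors in $V_t$ are spread out.}
A vector $\bb=a_*\one+\sum_{s\le t}a_s\one_{S_s}$ equals $a_*$ on $I_*^t$ and $a_*+a_s$ on $I_s^t$. Each of these numbers is therefore at most $\|\bb\|/\sqrt{c_tn}$ in absolute value. Hence
\begin{equation}\label{eq:flat}
\|\bb\|_\infty\le|a_*|+\sum_{s\le t}|a_s|\le\frac{(2t+3)\|\bb\|}{\sqrt{c_tn}}\qquad\text{for all }\bb\in V_t .
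\end{equation}
In particular $\|\bb_s\|_\infty\le B_t:=(2t+3)M/\sqrt{c_t}$ for $s\le t$.

\textbf{Step 2: Every iteration brings new randomness.}
Let $s\le t$. Each vector in $V_{s-1}$ is constant on $I_s^s\cup I_*^s$, while $\one_{S_s}$ is $1$ on the first set and $0$ on the second. So $\mathrm{dist}(\one_{S_s},V_{s-1})^2\ge c_sn/2$, that is, $d_s^2\ge2c_s$. Lemma~\ref{lem:gram}(a) is uniform in the sets, so it applies to the random sets $S_s$. Together with Lemma~\ref{lem:gram}(c) it gives
\[
\prod_{s\le t}\lambda_{ss}^2=\det\big(\inner{\br_s,\br_{s'}}\big)_{0\le s,s'\le t}\ge\prod_{s\le t}\frac{c_s}{2\pi}-O(\delta).
\]
Since each $\lambda_{ss}\le M$, there is a constant $\lambda>0$ with $\lambda_{ss}\ge\lambda$ for all $s\le t$ and large $n$.

\textbf{Step 3: Each required history occurs often.}
Suppose that $t<T$. For $s\le t$, \eqref{eq:dyn}, \eqref{eq:Ar} and \eqref{eq:rep} give
\begin{equation}\label{eq:W}
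h_j^{s+1}=\#\{s'\le s:j\in S_{s'}\}+\delta W_{s,j},
\end{equation}
where
\[
|W_{s,j}-\lambda_{ss}\zeta_{s,j}|\le3+(t+1)B_t+(t+1)M\sum_{s'<s}|\zeta_{s',j}| .
\]
Choose deterministic constants $\tau_0,\dots,\tau_t$ successively so that
\[
\lambda\tau_s>3+(t+1)B_t+(t+1)M\sum_{s'<s}(\tau_{s'}+1).
\]
Call $j$ \emph{regular} if $\tau_s\le|\zeta_{s,j}|\le\tau_s+1$ for all $s\le t$. For regular $j$, the number $W_{s,j}$ is nonzero and has the sign of $\zeta_{s,j}$. It is also bounded by a constant, so $\delta|W_{s,j}|<1$ for large $n$.

By \eqref{eq:W}, a regular $j$ that lies in one of $S_0,\dots,S_s$ does not lie in $S_{s+1}$. A regular $j$ that lies in none of them lies in $S_{s+1}$ exactly when $\zeta_{s,j}<0$. Thus:
\begin{itemize}
\item every regular $j\in S_0$ belongs to $I_0^{t+1}$;
\item a regular $j\notin S_0$ belongs to $I_{s+1}^{t+1}$ if $\zeta_{s,j}$ is the first negative term of $\zeta_{0,j},\dots,\zeta_{t,j}$;
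\item a regular $j\notin S_0$ belongs to $I_*^{t+1}$ if all these terms are positive.
\end{itemize}
Each case asks $(\zeta_{0,j},\dots,\zeta_{t,j})$ to lie in a deterministic set of positive Gaussian measure that does not depend on $n$. These vectors are i.i.d.\ over $j$. The sets $S_0$ and $[n]\setminus S_0$ are deterministic and have at least $n/4$ elements. The law of large numbers now gives $(\mathrm P_{t+1})$.

Finally, every $\bb_t$ lies in $V_T$, so \eqref{eq:flat} with $t=T$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
All estimates below hold w.h.p. Subtracting two instances of \eqref{eq:rep} gives
\[
\bE(S_t)=\delta\Big(\sum_{s\le T+1}\inner{\br_t-\br(\emptyset),\bq_s}\bzeta_s+\bb_t-\bb_{T+1}\Big).
\]
Since $\Ex\exp(\frac13\sum_s\zeta_{s,j}^2)=3^{(T+2)/2}$, a union bound gives $\max_j\sum_s\zeta_{s,j}^2\le4\log n$. By Cauchy--Schwarz and Lemmas~\ref{lem:gram}(a,b) and~\ref{lem:deloc},
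\[
\|\bE(S_t)\|_\infty\le\delta\sqrt{\log n}\,\Big(2\sqrt{2\pi(1+\nu^2)}\,(|S_t|/n)^{1/4}+o(1)\Big).
\]
Summing the coordinates of \eqref{eq:occ} gives $\sum_{t\le T}|S_t|\le(1+3\delta+2T\varepsilon)n=(1+o(1))n$. By Jensen's inequality and $2\sqrt{2\pi}<6$,
\begin{equation}\label{eq:avgE}
\mathcal E:=\frac1T\sum_{t=0}^{T-1}\|\bE(S_t)\|_\infty\le\frac{6\sqrt{1+\nu^2}}{T^{1/4}}\,\delta\sqrt{\log n}.
\end{equation}

\textbf{Recovery.} By \eqref{eq:occ}, \eqref{eq:avgE} and Lemma~\ref{lem:G},
\[
\|\bp^T\|_\infty\le\frac{1+3\delta}T+\|\bG_-\|_\infty+\mathcal E
\le\frac5{4T}+\Big(\sqrt{2\pi}\,\nu+\frac{7\sqrt{1+\nu^2}}{T^{1/4}}\Big)\sqrt{\frac{n\log n}N}.
\]
With \eqref{eq:p} this is the bound in (a). The right side is below $1/2$ if $T\ge3$ and $N\ge C(1+\nu^2)n\log n$. It is also below $1/2$ if $N\ge(8\pi\nu^2+\epsilon)n\log n$ and $T$ is large in terms of $\epsilon$ and $\nu$.

\textbf{Failure.} Suppose that $\Q(\wbar)=\w^*$, and fix $j$. Then $j\in S_t$ for at most $T/2$ of the times $t\in[T]$. Let $u$ be the last time in $[T]$ with $j\notin S_u$. Then $u\ge T/2$, and $j$ is wrong at no more than $T/2-(T-u)\le u/2$ of the times $1,\dots,u$. Allowing one more wrong sign at time $0$, we get from \eqref{eq:dyn} and \eqref{eq:Ar}
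\[
0\le h_j^u\le3\delta+1+u/2+uG_j+T\mathcal E .
\]
For large $n$ this yields $-G_j\le1/2+4/T+2\mathcal E$ for every $j$. By Lemma~\ref{lem:G} and \eqref{eq:avgE},
\[
\Big(\sqrt{2\pi}\,\nu-\frac{13\sqrt{1+\nu^2}}{T^{1/4}}\Big)\sqrt{\frac{n\log n}N}\le\frac12+\frac4T .
\]
This is false if $N\le(8\pi\nu^2-\epsilon)n\log n$ and $T$ is large in terms of $\epsilon$ and $\nu$.
\end{proof}

\subsubsection{Last-Iterate Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:recurrence}]
For large $C_1$ the hypothesis gives $N\ge n^{3/2}\ell^2$, $\gamma n\le1/4$ and $\varepsilon n^{3/4}\le1/4$. By Theorem~\ref{thm:conc}(a,b), $\|\e(S)\|_1\le\gamma n+|S|/4$ for all $S$. Summing the coordinates of \eqref{eq:pot},
\begin{equation}\label{eq:total}
\eta_{t+2}\|\bphi^{t+1}\|_1\le\eta_{t+1}\|\bphi^t\|_1-\eta_{t+1}\big(\tfrac34|S_t|-\gamma n\big).
\end{equation}
Whenever $S_t\ne\emptyset$, the nonnegative quantity $\eta_{t+1}\|\bphi^t\|_1$ drops by at least $\eta_{t+1}/2$. The steps are not summable, so $S_t=\emptyset$ infinitely often. If $\sigma=0$, then $\bF(\emptyset)=\mathbf 0$ and the iteration stops at its first visit. For a constant step size, sum \eqref{eq:total} over $t<T$ and use $|S_T|\le\|\bphi^T\|_1$. This gives $\frac34\sum_{t=0}^T|S_t|\le nR+T\gamma n$.
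\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
(a) By Lemma~\ref{lem:G}, some $G_j$ is negative with the stated probability. We conclude as in \cite{jxy}. If $S_t=\emptyset$ for all large $t$, then \eqref{eq:dyn} gives $h_j^t\to-\infty$, which is a contradiction.

(b) We work on the event used for Theorem~\ref{thm:ergodic}(b) and take $\eta=1$. By \eqref{eq:occ}, $\limsup_T\frac1T\sum_{t<T}|S_t|\le2\varepsilon n$. Theorem~\ref{thm:conc}(b) and Jensen's inequality then give
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\bE(S_t)\|_1\le\varepsilon n(2\varepsilon)^{1/4}=o(\delta n).
\]
A second use of \eqref{eq:occ} bounds the upper limit in the theorem by $\|\bG_-\|_1+o(\delta n)$. For the lower limit, write
\[
\sum_{t<T}\one_{S_t}=\bh^T-\bh^0-T\bG-\sum_{t<T}\bE(S_t).
\]
The vectors $\bh^T$ are bounded below, by Lemma~\ref{lem:coupled}. Summing over the coordinates with $G_j<0$ shows that the lower limit is at least $\|\bG_-\|_1-o(\delta n)$. Lemma~\ref{lem:G} completes the proof.
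\end{proof}

\section{Concluding Remarks}
The STE-gradient method does not need a quadratic number of samples. Over a long fixed horizon, ergodic recovery is decided by the STE-gradient at the true weights: it succeeds when no coordinate is pushed toward the wrong sign at half the strength of the restoring drift. This gives the threshold $8\pi\nu^2n\log n$. Over an infinite horizon, the coupled potential lowers the exponents $2$ and $4$ of \cite{jxy} to $11/7$ and $3$. We do not claim that these two exponents are optimal. It remains open whether $O(n\log n)$ samples suffice when $T\to\infty$ before $n\to\infty$, and whether recurrence under noise holds with $o(n^3)$ samples.

\begin{thebibliography}{99}\small
\bibitem{ai} A.~Ai, A.~Lapanowski, Y.~Plan, and R.~Vershynin, \emph{One-bit compressed sensing with non-Gaussian measurements}, arXiv:1208.6279.
\bibitem{bayati} M.~Bayati and A.~Montanari, \emph{The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans.\ Inform.\ Theory, 57 (2011).
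\bibitem{bengio} Y.~Bengio, N.~L\'eonard, and A.~Courville, \emph{Estimating or propagating gradients through stochastic neurons for conditional computation}, arXiv:1308.3432.
\bibitem{bolthausen} E.~Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm.\ Math.\ Phys., 325 (2014).
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{chen} J.~Chen and M.~Yuan, \emph{Optimal quantized compressed sensing via projected gradient descent}, arXiv:2407.04951.
\bibitem{binaryconnect} M.~Courbariaux, Y.~Bengio, and J.-P.~David, \emph{BinaryConnect: Training deep neural networks with binary weights during propagations}, NeurIPS, 2015.
\bibitem{daubechies} I.~Daubechies and R.~DeVore, \emph{Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order}, Ann.\ of Math., 158 (2003).
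\bibitem{eamaz} A.~Eamaz, \emph{What does straight-through SGD converge to? Rounded activations and quantized weights}, arXiv:2612.41547.
\bibitem{friedlander} M.~P.~Friedlander, H.~Jeong, Y.~Plan, and \"O.~Y{\i}lmaz, \emph{NBIHT: An efficient algorithm for 1-bit compressed sensing with optimal error decay rate}, IEEE Trans.\ Inform.\ Theory, 68 (2022).
\bibitem{han} Q.~Han, \emph{Entrywise dynamics and universality of general first order methods}, arXiv:2406.19061.
\bibitem{ichikawa} Y.~Ichikawa, S.~Kashiwamura, and A.~Sakata, \emph{High-dimensional learning dynamics of quantized models with straight-through estimator}, arXiv:2510.10693.
\bibitem{jxy} H.~Jeong, J.~Xin, and P.~Yin, \emph{Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization}, arXiv:2505.18113.
\bibitem{liwei} G.~Li and Y.~Wei, \emph{A non-asymptotic framework for approximate message passing in spiked models}, arXiv:2208.03313.
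\bibitem{long} Z.~Long, P.~Yin, and J.~Xin, \emph{Recurrence of optimum for training weight and activation quantized networks}, Appl.\ Comput.\ Harmon.\ Anal., 62 (2023), pp.~41--65.
\bibitem{matsumoto} N.~Matsumoto and A.~Mazumdar, \emph{Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing}, arXiv:2207.03427.
\bibitem{nagel} M.~Nagel, M.~Fournarakis, Y.~Bondarenko, and T.~Blankevoort, \emph{Overcoming oscillations in quantization-aware training}, ICML, 2022.
\bibitem{reeves} G.~Reeves, \emph{Dimension-free bounds for generalized first-order methods via Gaussian coupling}, arXiv:2508.10782.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{yin} P.~Yin, J.~Lyu, S.~Zhang, S.~Osher, Y.~Qi, and J.~Xin, \emph{Understanding straight-through estimator in training activation quantized neural nets}, ICLR, 2019.
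\bibitem{ying} Y.~Ying, \emph{Stability and generalization of straight-through estimators for training two-layer quantized neural networks}, arXiv:2609.06430.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Materials}

\section{Concentration Bound for the STE-Gradient}\label{app:conc}
We keep the normalization $\|\bv\|=1$, $\w^*=\one/\sqrt n$. For a fixed $S$ and one sample, put
\[
D_k=\theta(\z_k^\top\w_S)-\theta(\z_k^\top\w^*),\qquad\Delta=\sum_kv_kD_k .
\]
The residual at $\w_S$ is $\Delta-\xi$. The variables $\z_k^\top\w_S$ and $\z_k^\top\w^*$ have the same law, so $\Ex D_k=0$. For a generic row $\z$ we drop the index $k$ and write
\[
a=\frac1{\sqrt n}\sum_{j\notin S}z_j,\qquad b=\frac1{\sqrt n}\sum_{j\in S}z_j .
\]
These variables are independent and symmetric, with $\z^\top\w^*=a+b$ and $\z^\top\w_S=a-b$.

\subsection{The Drift Term}
For Gaussian data Lemma~\ref{lem:drift} is the formula in \cite{long}. The following proof uses only symmetry and exchangeability.

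\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The noise term and the products of distinct rows have mean zero. Hence
\[
\Ex\tilde\nabla L(\w_S)=\Ex[\z\,\theta(a-b)D]=\Ex[\z;\,b\le a<-b].
\]
For $j\notin S$, exchangeability and the symmetry of $a$ give
\[
\Ex[z_j;\,b\le a<-b]=\frac{\sqrt n}{n-|S|}\Ex[a;\,b\le a<-b]=\frac{\sqrt n}{n-|S|}\Ex[a;\,a=b<0]\le0 .
\]
This vanishes for Gaussian data. Next, the symmetry of $b$ and then exchangeability give
\[
-\Ex[b;\,b\le a<-b]=\Ex\big[b\,(\theta(a+b)-\theta(a-b));\,b<0\big]=\Ex[b\,\theta(a+b)]=\frac{|S|}n\Ex(a+b)_+=\frac{|S|\mu}{2n}.
\]
So $\Ex[z_j;\,b\le a<-b]=-\mu/(2\sqrt n)$ for $j\in S$. Multiply by $-2\sqrt n/\mu$.
\end{proof}

\subsection{The Fluctuation Term}

\begin{lemma}\label{lem:local}
For every nonempty $S$ and every unit vector $\bu$, $\ \Ex[(1+\inner{\bu,\z}^2)D^2]\le C\sqrt{|S|/n}$.
\end{lemma}

\begin{proof}
The left side is at most $2$, so we may assume $|S|\le n/2$ and $n\ge4$. Split $[n]\setminus S$ into sets $J_1,J_2$ of size at least $n/8$. Write $\bu=\bu_1+\bu_2$, where $\bu_i$ vanishes on $J_i$ and $\|\bu_i\|\le1$. By the Berry--Esseen theorem, $n^{-1/2}\sum_{j\in J_i}z_j$ falls in any given interval of length $x$ with probability at most $C(x+n^{-1/2})$. The event $D\ne0$ implies $|a|\le|b|$. Conditioning on the coordinates outside $J_i$ and then using Cauchy--Schwarz,
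\[
\Ex[(1+\inner{\bu_i,\z}^2)D^2]\le C\,\Ex\big[(1+\inner{\bu_i,\z}^2)(|b|+n^{-1/2})\big]\le C\sqrt{|S|/n}.
\]
Finally, $\inner{\bu,\z}^2\le2\inner{\bu_1,\z}^2+2\inner{\bu_2,\z}^2$.
\end{proof}

\begin{lemma}\label{lem:bern}
Suppose that $\Ex e^{|X|}\le2$ and $\Ex X^2\le q$, where $0<q\le1$. Let $\overline X$ be the mean of $N$ independent copies of $X$. For $x>0$, with probability at least $1-2e^{-x}$,
\[
|\overline X-\Ex X|\le\sqrt{20qx/N}+2\log(e/q)\,x/N .
\]
\end{lemma}

\begin{proof}
Let $K=2\log(e/q)\ge2$, and let $p\ge2$ be an integer. On the event $|X|>K$ we have $|X|^p\le2^pp!\,e^{|X|/2}\le2^pp!\,e^{|X|}q/e$. Therefore
\[
\Ex|X|^p\le K^{p-2}q+2^pp!\,q\le\tfrac{p!}2(10q)K^{p-2}.
\]
Bernstein's inequality \cite[Theorem~2.10]{blm} states that if $\Ex|X|^p\le\frac{p!}2VK^{p-2}$ for all integers $p\ge2$, then $|\overline X-\Ex X|\le\sqrt{2Vx/N}+Kx/N$ with probability at least $1-2e^{-x}$. Take $V=10q$.
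\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Since $\bE(\emptyset)=\mathbf 0$, fix a nonempty $S$ and a unit vector $\bu$. Put $Y_k=\theta(\z_k^\top\w_S)\inner{\bu,\z_k}$ and
\[
U=\sum_kv_kY_k,\qquad U'=\sum_kv_kD_k\inner{\bu,\z_k},\qquad X=U\Delta-U'\xi .
\]
Then $\inner{\bu,\bE(S)}=-(2\sqrt n/\mu)(\overline X-\Ex X)$.

\textbf{Step 1: Tails.}
We use two standard facts \cite[Chapter~2]{vershynin}. Independent centered variables satisfy $\|\sum_kX_k\|_{\psi_2}^2\le C\sum_k\|X_k\|_{\psi_2}^2$. Any two variables satisfy $\|X_1X_2\|_{\psi_1}\le\|X_1\|_{\psi_2}\|X_2\|_{\psi_2}$. The means of $U$ and $U'$ are at most $|\sum_kv_k|$ in absolute value. So $U$ and $U'$ have $\psi_2$-norm at most $C\sqrt\kappa$, while $\|\Delta\|_{\psi_2}\le C$. Hence $\|X\|_{\psi_1}\le C\sqrt\kappa(1+\sigma)$.

\textbf{Step 2: Second moment.}
Let $\widetilde Y_k=Y_k-\Ex Y_k$. The pairs $(\widetilde Y_k,D_k)$ are i.i.d.\ and centered, so
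\begin{align*}
\Ex[(U-\Ex U)^2\Delta^2]&=\sum_kv_k^4\,\Ex[\widetilde Y^2D^2]+\sum_{k\ne k'}v_k^2v_{k'}^2\big(\Ex\widetilde Y^2\,\Ex D^2+2(\Ex[\widetilde YD])^2\big)\\
&\le\Ex[\widetilde Y^2D^2]+3\,\Ex D^2 .
\end{align*}
Here $\widetilde Y^2\le2(1+\inner{\bu,\z}^2)$. We also have $(\Ex U)^2\,\Ex\Delta^2\le\kappa\,\Ex D^2$ and $\Ex(U')^2\le\kappa\,\Ex[\inner{\bu,\z}^2D^2]$. Lemma~\ref{lem:local} gives $\Ex X^2\le C\kappa(1+\sigma)^2\sqrt{|S|/n}$.

\textbf{Step 3: One direction.}
Lemma~\ref{lem:bern} applies to $X/(C\sqrt\kappa(1+\sigma))$, both with $q=1$ and with $q=\sqrt{|S|/n}$. Let $x\le13n$. In the first case $\sqrt{x/N}\le\sqrt{13}$, provided $N\ge n$. In the second case $\log(e/q)\sqrt{x/N}\le\sqrt{13}\,n^{-1/4}\le\sqrt{13q}$, provided $N\ge n^{3/2}\ell^2$. In either case, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:one}
|\inner{\bu,\bE(S)}|\le C(1+\sigma)\sqrt{\kappa n/N}\,\sqrt{qx}.
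\end{equation}
Similarly, $\inner{\bu,\bG}$ is $2\sqrt n/\mu$ times the mean of $N$ i.i.d.\ centered variables with $\psi_1$-norm at most $C\sigma\sqrt\kappa$. With the same probability,
\begin{equation}\label{eq:oneG}
|\inner{\bu,\bG}|\le C\sigma\sqrt{\kappa n/N}\,\sqrt x .
\end{equation}

\textbf{Step 4: Union bounds.}
For (a) and (b), take $x=4n$ and let $\bu$ range over a $1/2$-net of the unit sphere with at most $5^n$ points. The norm of a vector is at most twice its largest inner product with a net point. There are $2^n$ sets $S$, and $10^ne^{-4n}\le e^{-n}$. The choice $q=1$ proves (a). The choice $q=\sqrt{|S|/n}$, with $\|\cdot\|_1\le\sqrt n\|\cdot\|$, proves (b).

For (c), let $\bu$ range over the coordinate vectors. When $|S|=d$, take $x=13d\log(en/d)$ in \eqref{eq:one}. We have $\ell\le d\log(en/d)\le\min\{n,d\ell\}$ and $\binom nd\le(en/d)^d$. Thus the total failure probability is at most $2n^2e^{-12\ell}$, and $\sqrt{qx}\le\sqrt{13n\ell}\,(d/n)^{3/4}$. For $\bG$, take $x=12\ell$ in \eqref{eq:oneG}.
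\end{proof}

\section{Auxiliary Estimates for Gaussian Data}\label{app:gauss}
The conventions of Section~\ref{sec:sharp} apply. In the notation of Appendix~\ref{app:conc},
\[
f_k(S)=-\sqrt{2\pi}\,v_k\,\theta(\z_k^\top\w_S)(\Delta-\xi).
\]
We use the classical fact that two jointly Gaussian standard variables with correlation $\varrho$ have different signs with probability $\arccos(\varrho)/\pi$.

\subsection{The Gram Matrix}
\begin{proof}[Proof of Lemma~\ref{lem:gram}]
(a) The inner product $\inner{\br(S),\br(S')}$ is the mean of $N$ independent copies of $\inner{\f(S),\f(S')}$. In absolute value this variable is at most $2\pi$ times the product of two residuals, so its $\psi_1$-norm is at most $C(1+\sigma)^2$. Apply Lemma~\ref{lem:bern} with $q=1$ and $x=3n$, and take a union bound over the $4^n$ pairs.

(b) The first identity follows from $\Ex\theta(\z^\top\w^*)=1/2$. Next,
\[
p:=\Ex D^2=\Ex\Delta^2=\frac1\pi\arccos\inner{\w_S,\w^*}=\frac2\pi\arcsin\sqrt{|S|/n}\le\sqrt{|S|/n}.
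\]
We have $f_k(S)-f_k(\emptyset)=-\sqrt{2\pi}\,v_k(\theta(\z_k^\top\w_S)\Delta-D_k\xi)$. Its second moment is at most $2\pi v_k^2(1+\nu^2)p$. Sum over $k$.

(c) The sets are deterministic here. A Gram determinant is the product of the squared distances of each vector from the span of the earlier ones. It therefore suffices to show that the squared $L^2$-distance of $\f(S_t)$ from the span of $\f(S_0),\dots,\f(S_{t-1})$ is at least $d^2/(4\pi)$, where $d=d_t$.

The earlier vectors are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $\xi$ and $\Z P_{V_{t-1}}$. Form $\Z'$ from $\Z$ by resampling $\Z P_{V_{t-1}}^\perp$ independently. Let $\f$ and $\f'$ be the values of $\f(S_t)$ for $(\Z,\xi)$ and $(\Z',\xi)$. The squared distance is at least
\[
\Ex\|\f-\Ex[\f\mid\mathcal G]\|^2=\tfrac12\Ex\|\f-\f'\|^2 .
\]
Fix $k$. Let $g$, $g'$ and $g^*$ be the $k$th entries of $\Z\w_{S_t}$, $\Z'\w_{S_t}$ and $\Z\w^*=\Z'\w^*$. The correlation of $g$ and $g'$ is $1-d^2$, and $(g,g',g^*)$ has the same law as $(-g',-g,-g^*)$. So the event $\mathcal A_k=\{g>0>g',\ g^*<0\}$ satisfies
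\[
\Pr(\mathcal A_k)=\tfrac12\Pr(g>0>g')=\frac{\arccos(1-d^2)}{4\pi}\ge\frac d{4\pi}.
\]
On $\mathcal A_k$ we have $f_k'=0$ and $f_k=-\sqrt{2\pi}\,v_k(v_k+\sum_{k'\ne k}v_{k'}D_{k'}-\xi)$. The other rows and the noise are independent of $\mathcal A_k$. With $p$ as in (b) for $S=S_t$,
\[
\Ex[(f_k-f_k')^2\mid\mathcal A_k]=2\pi v_k^2\big(v_k^2+(1-v_k^2)p+\nu^2\big)\ge2\pi v_k^2\,p .
\]
Since $\w^*\in V_{t-1}$, the angle between $\w_{S_t}$ and $\w^*$ is at least $d$. Hence $p\ge d/\pi$. Summing over $k$ gives $\frac12\Ex\|\f-\f'\|^2\ge d^2/(4\pi)$.
\end{proof}

\subsection{The Gradient at the Optimum}
\begin{proof}[Proof of Lemma~\ref{lem:G}]
If $\nu=0$ then $\bG=\mathbf 0$, so let $\nu>0$. The vector $\br=\br(\emptyset)$ depends only on $\A\w^*$ and the noise, which are independent of $\A P_{V_{-1}}^\perp$. On an enlarged probability space we can therefore write $P_{V_{-1}}^\perp\A^\top\br=\|\br\|P_{V_{-1}}^\perp\bzeta$ with $\bzeta$ standard Gaussian. By Lemma~\ref{lem:gram}, $\|\br\|^2=\pi\nu^2+O(\delta)$ with probability at least $1-2e^{-n}$. On this event, for large $n$,
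\[
\bG=\delta\|\br\|(\bzeta+\vartheta\one),\qquad\vartheta=\frac{\inner{\A\w^*,\br}}{\sqrt n\,\|\br\|}-\frac1n\sum_j\zeta_j .
\]
Here $\inner{\A\w^*,\br}=\sqrt{2\pi/N}\sum_i\xi^{(i)}\sum_kv_k(\z_k^{(i)\top}\w^*)_+$. The terms indexed by $i$ are i.i.d.\ and centered, with bounded $\psi_1$-norm. Apply Lemma~\ref{lem:bern} with $q=1$ and $x$ a small multiple of $n$, and apply the Gaussian tail bound to $\frac1n\sum_j\zeta_j$. For each fixed $u>0$ this gives $|\vartheta|\le u$ outside an event of probability at most $Ce^{-c(u)n}$.

W.h.p.\ $\max_j(-\zeta_j)=(1+o(1))\sqrt{2\log n}$ and $\frac1n\sum_j(\zeta_j)_-=1/\sqrt{2\pi}+o(1)$. The two asymptotic formulas follow. Finally, $\bG\ge\mathbf 0$ and $|\vartheta|\le1$ together force $\zeta_j\ge-1$ for all $j$. This has probability $\Pr(\zeta_1\ge-1)^n$.
\end{proof}

\subsection{Gaussian Conditioning}
\begin{proof}[Proof of Lemma~\ref{lem:cond}]
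We first reveal the noise and $\A\w^*$, and then reveal more of $\A$ in stages $t=0,\dots,T+1$. Let $U_t=\mathrm{span}(\bq_0,\dots,\bq_t)$ and $U_{-1}=\{\mathbf 0\}$. We maintain two properties before stage $t$.
\begin{itemize}
\item The spaces $U_{t-1},V_{t-1}$ and the matrices $P_{U_{t-1}}\A$ and $\A P_{V_{t-1}}$ are known.
\item Given everything revealed, $P_{U_{t-1}}^\perp\A P_{V_{t-1}}^\perp$ has the law of $P_{U_{t-1}}^\perp\widetilde\A P_{V_{t-1}}^\perp$, where $\widetilde\A$ is an independent copy of $\A$.
\end{itemize}
Both hold for $t=0$. Each operation below reveals the orthogonal projection of the remaining Gaussian block onto a subspace that is already known. The complementary projection is conditionally independent of it, so the second property is preserved.

At stage $t\le T$, the vectors $\A^\top\br_s$ with $s<t$ are known. They determine $S_t$ through \eqref{eq:dyn} and \eqref{eq:Ar}, so $V_t$ is known. At stage $T+1$ this holds because $V_{T+1}=V_T$. Reveal $\A P_{V_t}$. This determines $\br_t$ and hence $\bq_t$. Since $\bq_t$ is a unit vector orthogonal to $U_{t-1}$, the vector $P_{V_t}^\perp\A^\top\bq_t$ is conditionally standard Gaussian on $V_t^\perp$. Take a new independent standard Gaussian vector $\bzeta_t'$ and set
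\[
\bzeta_t=P_{V_t}^\perp\A^\top\bq_t+P_{V_t}\bzeta_t' .
\]
Given everything revealed so far, including $\bzeta_0,\dots,\bzeta_{t-1}$, this vector is standard Gaussian in $\R^n$. End the stage by revealing $\A^\top\bq_t$ and $\bzeta_t'$.

The vectors $\bzeta_t$ are therefore independent, and $\A^\top\bq_s-\bzeta_s\in V_s$ for every $s$. Substitute $\br_t=\sum_{s\le t}\lambda_{ts}\bq_s$ into \eqref{eq:Ar}. The spaces $V_s$ are nested and the indicator vector in \eqref{eq:Ar} lies in $V_t$, so \eqref{eq:rep} follows.
\end{proof}

\end{document}
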